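\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Sym}{{\tt Sym}}
\newcommand{\Alt}{{\tt Alt}}
\newcommand{\Ind}{\operatorname{Ind}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Subgroup inequalities for permutation codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M(n,d)$ be the largest size of a permutation code of length $n$ and minimum Hamming distance $d$. We strengthen the Delsarte bound on $M(n,d)$ using inequalities satisfied by codes inside a subgroup of $\Sym(n)$. One such inequality, for $\Sym(4)\times\Sym(3)$, gives $M(7,4)\le 497$. This improves the semidefinite programming bound $535$ of Bogaerts and Dukes. We also obtain $M(8,4)\le 3907$, $M(8,5)\le 893$, $M(9,4)\le 32127$, $M(9,5)\le 6987$ and $M(10,5)\le 63504$, each below the linear programming bound. The proofs can be checked by hand.
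\end{abstract}

\maketitle

\section{Introduction and notation}

Let $\Sym(n)$ be the group of permutations of $\{1,\dots,n\}$. The \emph{Hamming distance} between $\phi,\psi\in\Sym(n)$ is the number of points moved by $\phi^{-1}\psi$. It is invariant under multiplication on either side. An \emph{$(n,d)$-code} is a subset of $\Sym(n)$, possibly empty, whose distinct elements are at distance at least $d$. Its elements are called \emph{words}, and $M(n,d)$ is the largest possible number of words.

The study of $M(n,d)$ goes back to Frankl and Deza \cite{FD}, who showed among other things that $M(n,4)\le (n-1)!$. Tarnanen \cite{T} applied Delsarte's linear programming (LP) method \cite{Del} for $n\le 10$. Bogaerts \cite{B} continued to larger lengths, and Dukes and Sawchuck \cite{DS} treated $d=4$ for general $n$ by optimizing over Young diagrams. At length seven, the construction in \cite{CCD} and the LP give $349\le M(7,4)\le 543$. Bogaerts and Dukes \cite{BD} then introduced semidefinite programming (SDP) to the subject and proved $M(7,4)\le 535$ and $M(7,5)\le 134$. The second bound was later lowered to $122$ by a branch and bound search \cite{MBS}. To our knowledge the first has not been improved; see \cite{AJMR} for a recent discussion of the available methods. Lengths $n\ge 8$ were too large for the SDP of \cite{BD}.

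Here we prove $M(7,4)\le 497$, together with the other bounds in Table~\ref{results}. The previous values in the table are the best known to us. They come from \cite{BD} for $n=7$ and from \cite{T} otherwise.

\begin{table}[ht]
$$\begin{array}{|l|r|r|r|r|r|r|}
\hline
(n,d) & (7,4) & (8,4) & (8,5) & (9,4) & (9,5) & (10,5)\\
\hline
\text{previous} & 535 & 4135 & 926 & 32989 & 7128 & 64800\\
\text{new} & 497 & 3907 & 893 & 32127 & 6987 & 63504\\
\hline
\end{array}$$
\caption{Upper bounds on $M(n,d)$.}
\label{results}
\end{table}

The method is as follows. A code close to the LP bound must be spread very evenly over the cosets of certain subgroups, and we show that so even a spread is impossible. For binary codes, Tseng and Yu \cite{TY} and, independently, Chen, Zhu and Long \cite{CZL} strengthen the LP using the fact that each coset holds an integer number of words. Corollary~\ref{integral} below is the analogue for $\Sym(n)$. For the bound $497$ we also use the minimum distance inside a coset. This is in the spirit of the Boolean quadratic and exact subgraph constraints for the Lov\'asz theta number; see \cite{DOV,GP}. The main new ingredient is the inequality of Proposition~\ref{local}.

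For a partition $\lambda$ of $n$, we write $\chi_\lambda$ for the irreducible character, $f^\lambda$ for its degree, and $\lambda'$ for the conjugate partition. Partitions are written without commas, so $421$ means $(4,2,1)$. Subgroups such as $\Sym(4)\times\Sym(3)$ and $\Alt(4)\times\Sym(2)$ act on disjoint sets of points in the natural way and fix any remaining points.

\section{Characters and contents}

For a real class function $\theta$ on a finite group and a subset $C$ of that group, put
$$X_\theta(C)=\sum_{\phi,\psi\in C}\theta(\phi^{-1}\psi).$$
If $\theta$ is the character of a real orthogonal representation $R$, then $X_\theta(C)$ is the sum of the squared entries of $\sum_{\phi\in C}R(\phi)$. So for $\Gamma\subseteq\Sym(n)$ the numbers $x_\lambda=X_{\chi_\lambda}(\Gamma)$ satisfy
\begin{equation}\label{delsarte}
x_\lambda\ge 0,\qquad x_{(n)}=|\Gamma|^2.
\end{equation}
These are Delsarte's inequalities.

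The sum of a conjugacy class $\mathcal K$ acts in the representation $\lambda$ as the scalar $\omega_{\mathcal K}(\lambda)=|\mathcal K|\chi_\lambda(\mathcal K)/f^\lambda$. Call a function $F$ on partitions of $n$ \emph{$d$-admissible} if it is a constant $F_0$ plus a real linear combination of the $\omega_{\mathcal K}$, taken over classes whose elements move between $2$ and $d-1$ points.

\begin{lemma}\label{identity}
If $F$ is $d$-admissible and $\Gamma$ is an $(n,d)$-code, then
$$\sum_\lambda f^\lambda F(\lambda)\,x_\lambda=n!\,F_0\,|\Gamma|.$$
\end{lemma}

\begin{proof}
By column orthogonality, $\sum_\lambda f^\lambda\omega_{\mathcal K}(\lambda)x_\lambda$ is $n!$ times the number of pairs $(\phi,\psi)\in\Gamma^2$ with $\phi^{-1}\psi\in\mathcal K$. For the identity class, $\omega_{\mathcal K}=1$ and there are $|\Gamma|$ pairs. For the other classes occurring in $F$ there are none.
\end{proof}

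Let $c_k(\lambda)=\sum (j-i)^k$, summed over the cells $(i,j)$ of the Young diagram of $\lambda$. Then $c_k(\lambda')=(-1)^kc_k(\lambda)$. By a theorem of Jucys \cite{J}, the sum of the $k$th powers of the elements $\sum_{i<j}(i\;j)$, $2\le j\le n$, acts in the representation $\lambda$ as $c_k(\lambda)$. Expanding these sums, and naming classes by their nontrivial cycles, gives the classical formulas
$$c_1=\omega_2,\qquad c_2=\tbinom n2+\omega_3,\qquad c_3=(2n-3)\omega_2+\omega_4,\qquad c_1^2=\tbinom n2+3\omega_3+2\omega_{22}.$$
Thus linear combinations of $1,c_1,c_2$ are $4$-admissible, and linear combinations of $1,c_1,c_2,c_3,c_1^2$ are $5$-admissible. To find $F_0$, replace the terms $c_2$ and $c_1^2$ by $\binom n2$, and the terms $c_1$ and $c_3$ by $0$.

\begin{example}\label{lp7}
For $n=7$ take $F=(c_1+c_2-10)/6$, so that $F_0=11/6$. Table~\ref{seven} shows that $F\ge 0$ and $F((7))=17$. By (\ref{delsarte}) and Lemma~\ref{identity}, a $(7,4)$-code has $17|\Gamma|\le 9240$. This is the LP bound $543$.
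\end{example}

\begin{table}[ht]
$$\begin{array}{|l|rrr|r|r|}
\hline
\lambda & f^\lambda & c_1 & c_2 & f^\lambda F & m_\lambda\\
\hline
7 & 1 & 21 & 91 & 17 & 23\\
61 & 6 & 14 & 56 & 60 & 60\\
52 & 14 & 9 & 31 & 70 & 60\\
511 & 15 & 7 & 35 & 80 & 76\\
43 & 14 & 6 & 16 & 28 & 28\\
421 & 35 & 3 & 19 & 70 & 46\\
4111 & 20 & 0 & 28 & 60 & 60\\
331 & 21 & 1 & 11 & 7 & 7\\
\hline
\end{array}
\quad
\begin{array}{|l|rrr|r|r|}
\hline
\lambda & f^\lambda & c_1 & c_2 & f^\lambda F & m_\lambda\\
\hline
322 & 21 & -1 & 11 & 0 & 0\\
3211 & 35 & -3 & 19 & 35 & 35\\
31111 & 15 & -7 & 35 & 45 & 45\\
2221 & 14 & -6 & 16 & 0 & 0\\
22111 & 14 & -9 & 31 & 28 & 26\\
211111 & 6 & -14 & 56 & 32 & 24\\
1111111 & 1 & -21 & 91 & 10 & 0\\
&&&&&\\
\hline
\end{array}$$
\caption{Data for $\Sym(7)$. The column $m_\lambda$ is computed in Section~\ref{sec7}.}
\label{seven}
\end{table}

\section{Cosets and local inequalities}

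Example~\ref{lp7} discards every term of Lemma~\ref{identity} with $\lambda\ne(n)$. An inequality for codes in a subgroup bounds the discarded terms from below.

\begin{prop}\label{transfer}
Let $F$ be $d$-admissible, let $H$ be a subgroup of index $I$ in $\Sym(n)$, and let $\theta$ be a real class function on $H$. Write the induced class function as $\Ind\theta=\sum_\lambda m_\lambda\chi_\lambda$. Suppose that, for some real $a$ and $b$,
\begin{enumerate}
\item[(i)] $X_\theta(C)\ge a|C|-b$ for every $(n,d)$-code $C\subseteq H$, and
\item[(ii)] $m_\lambda\le f^\lambda F(\lambda)$ for every $\lambda\ne(n)$.
\end{enumerate}
Then for every $(n,d)$-code $\Gamma$, the number $y=|\Gamma|/I$ satisfies
$$\bigl(m_{(n)}-F((n))\bigr)y^2+\bigl(|H|F_0-a\bigr)y+b\ge 0.$$
\end{prop}

\begin{proof}
Choose $\alpha,\beta\in\Sym(n)$ uniformly and independently, and let $C=\alpha\Gamma\beta\cap H$. This is an $(n,d)$-code of expected size $y$.

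Fix $\phi,\psi\in\Gamma$. For each $\beta$, the event $\alpha\phi\beta\in H$ has probability $1/I$. When it occurs, $\alpha\psi\beta\in H$ if and only if $\beta^{-1}\phi^{-1}\psi\beta\in H$. Extend $\theta$ by zero outside $H$. The pair $(\phi,\psi)$ then contributes
$$\frac1{I\,n!}\sum_\beta\theta(\beta^{-1}\phi^{-1}\psi\beta)=\frac1{I^2}(\Ind\theta)(\phi^{-1}\psi)$$
to the expectation of $X_\theta(C)$. Taking expectations in (i) therefore gives
$$ay-b\le I^{-2}\sum_\lambda m_\lambda x_\lambda.$$
By (ii), (\ref{delsarte}) and Lemma~\ref{identity}, the right side is at most $|H|F_0\,y+(m_{(n)}-F((n)))y^2$.
\end{proof}

The simplest choice of $\theta$ is a constant $\rho\ge0$. Since $(|C|-2)(|C|-3)\ge0$, condition (i) holds with $a=5\rho$ and $b=6\rho$.

\begin{corollary}\label{integral}
Let $F$ be $d$-admissible, let $H$ have index $I$, and write $\Ind 1_H=\sum_\lambda K(\lambda)\chi_\lambda$. Suppose $\rho\ge0$ and $\rho K(\lambda)\le f^\lambda F(\lambda)$ for all $\lambda\ne(n)$. Then for every $(n,d)$-code $\Gamma$, the number $y=|\Gamma|/I$ satisfies
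$$\bigl(\rho-F((n))\bigr)y^2+\bigl(|H|F_0-5\rho\bigr)y+6\rho\ge0.$$
\end{corollary}

\begin{example}
Take $F$ from Example~\ref{lp7} and $H=\Sym(4)$. The nonzero values of $K$ are $1,3,3,3,1,2,1$, at $7,61,52,511,43,421,4111$ respectively. So $\rho=20$ is allowed, and $3y^2-56y+120\ge0$ for $y=|\Gamma|/210$. This fails when $|\Gamma|=519$. Subsets of codes are codes, and so already $M(7,4)\le518$.
\end{example}

\section{Codes in $\Sym(4)\times\Sym(3)$}

Throughout this section $H=\Sym(4)\times\Sym(3)$, and $C\subseteq H$ is a $(7,4)$-code with $N$ words. A word $(u,v)$ has \emph{colour} $v$ and \emph{sign} $\sgn v$.

Let $V$ be the normal subgroup of order four in $\Sym(4)$. The words with $u$ in a given coset of $V$ form a \emph{block}, which may be empty. The three blocks with $u$ even make up \emph{half} $0$, and the other three make up half $1$. The minimum distance has two consequences.
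\begin{enumerate}
\item[(D1)] Distinct words have distinct first coordinates. So a block has at most four words.
\item[(D2)] Two words of the same colour in the same half lie in the same block. Otherwise their quotient would be a $3$-cycle.
\end{enumerate}

To half $h$ we attach four integer triples. The triples $p_h$ and $q_h$ count its words of each even colour and of each odd colour, respectively. The triple $r_h$ lists the sizes of its blocks, and $s_h$ lists the sums of the signs in its blocks. Thus $r_h\equiv s_h\pmod 2$. Let $N_h$ and $S_h$ be the sums of the entries of $r_h$ and $s_h$. The entries of $p_h$ and $q_h$ then sum to $(N_h+S_h)/2$ and $(N_h-S_h)/2$. Let $T_h$ be the sum of $r(4-r)$ over the entries $r$ of $r_h$.

For an integer triple $z$, define
$$\delta(z)=\sum_{i<j}(z_i-z_j)^2=3\sum_i z_i^2-\Bigl(\sum_i z_i\Bigr)^2.$$
This is always even. If $z$ is not constant then $\delta(z)\ge2$, and if in addition $3$ divides $\sum z_i$ then $\delta(z)\ge6$. Also $\delta(2z)=4\delta(z)$. The \emph{excess} of half $h$ is
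$$\eps_h=34N_h^2-520N_h+1836+48\delta(p_h)+48\delta(q_h)+2\delta(s_h)+10T_h.$$
We list block sizes in decreasing order, and call half $h$ \emph{light} if $r_h=(4,2,0)$ and $s_h=(0,0,0)$.

\begin{lemma}\label{halves}
We always have $\eps_h\ge-36$. More precisely:
\begin{enumerate}
\item[(a)] If $N_h\notin\{6,7,8,9\}$, then $\eps_h\ge36$.
\item[(b)] If $N_h\in\{7,9\}$, then $\eps_h\ge-8$, and $\eps_h\ge0$ if all three blocks have odd size.
\item[(c)] If $N_h=6$, then $\eps_h\ge-20$, and $\eps_h\ge12$ unless the half is light. If also $3\nmid S_h$, then $\eps_h\ge172$.
\item[(d)] If $N_h=8$ and $3\mid S_h$, then $\eps_h\ge44$.
\item[(e)] Let $N_h=8$ and $3\nmid S_h$. If some block has odd size, then $\eps_h\ge8$. If $r_h=(4,2,2)$, then $\eps_h\ge28$. If $r_h=(4,4,0)$, then $\eps_h\ge-36$, and $\eps_h\ge12$ when $s_h\equiv 0\pmod4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the subscript from $p,q,r,s,T$ and $\eps$. At $t=5,6,\dots,10$, the convex function $34t^2-520t+1836$ takes the values
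$$86,\quad -60,\quad -138,\quad -148,\quad -90,\quad 36.$$
This proves (a). The remaining possibilities for $r$ are as follows.
$$\begin{array}{c|l|l}
N_h & r & T\\
\hline
6 & 420,\ 411,\ 330,\ 321,\ 222 & 4,\ 6,\ 6,\ 10,\ 12\\
7 & 430,\ 421,\ 331,\ 322 & 3,\ 7,\ 9,\ 11\\
8 & 440,\ 431,\ 422,\ 332 & 0,\ 6,\ 8,\ 10\\
9 & 441,\ 432,\ 333 & 3,\ 7,\ 9
\end{array}$$

(b) Let $N_h=7$. One of $p,q$ is not constant, so $\eps\ge-42+2\delta(s)+10T$. This is positive unless $r=(4,3,0)$. In that case $s$ is not constant, by parity, and $\eps\ge-8$.

Let $N_h=9$. If $p$ or $q$ is not constant, or if $r=(3,3,3)$, then $\eps\ge0$. So assume that $p$ and $q$ are constant, which forces $3\mid S_h$. If $r=(4,3,2)$, then $\delta(s)\ge6$ and $\eps\ge-90+12+70=-8$. If $r=(4,4,1)$, then by (D2) some colour occurs exactly once in the half. Hence the three colours of one sign occur once each, and the other three occur twice each. By (D2) the blocks split into colours as $2+2$, $2+1+1$ and $1$. Up to order, $s=\pm(4,0,-1)$, so $\delta(s)=42$ and $\eps=24$.

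(c) Since $T\ge4$, we have $\eps\ge-20$. If $3\nmid S_h$, then neither $p$ nor $q$ is constant, and $\eps\ge172$. Suppose $3\mid S_h$. If $s$ is constant, then all block sizes are even. So either the half is light, or $r=(2,2,2)$ and $\eps\ge60$. If $s$ is not constant, then $\delta(s)\ge6$, which gives $\eps\ge12$ when $T\ge6$. When $T=4$ the entries of $s$ are even, so $\delta(s)\ge24$ and $\eps\ge28$.

(d) Neither $p$ nor $q$ is constant, so $\eps\ge-148+192$.

(e) One of $p,q$ is not constant, so $\eps\ge-52+2\delta(s)+10T$. This settles all cases except $r=(4,4,0)$. There $s$ is nonzero, has even entries, and has a zero entry. Hence $\delta(s)\ge8$, and $\delta(s)\ge32$ if $s\equiv0\pmod 4$.
\end{proof}

A negative excess will be offset by terms involving both halves. For partitions $\nu$ of $4$ and $\mu$ of $3$, let $[\nu,\mu]$ be the character $\chi_\nu\otimes\chi_\mu$ of $H$, and abbreviate $X_{[\nu,\mu]}(C)$ to $X_{\nu,\mu}$. Put $Y=X_{31,111}$.

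\begin{lemma}\label{cross}
Let $g(i,j)=i(3-j)+j(3-i)$.
\begin{enumerate}
\item[(a)] If the two halves have $i$ and $j$ blocks of odd size, then $Y\ge g(i,j)$.
\item[(b)] If every block has size $0$ or $4$, and the two halves have $i$ and $j$ blocks with sign sum $\pm2$, then $Y\ge4g(i,j)$.
\item[(c)] If both halves are light, then $Y\ge8$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the basis $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$, the representation $R$ of $\Sym(4)$ with character $\chi_{31}$ consists of signed permutation matrices. On $V$ it is diagonal, with the three nontrivial linear characters $\xi_1,\xi_2,\xi_3$ of $V$ as entries. Forgetting signs gives an isomorphism $\Sym(4)/V\to\Sym(3)$, which preserves parity.

Now $Y$ is the sum of the squared entries of $A=\sum_{(u,v)\in C}(\sgn v)R(u)$. The block belonging to the coset $u_0V$ contributes $R(u_0)\operatorname{diag}(t_1,t_2,t_3)$ to $A$, where
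$$t_k=\sum(\sgn v)\,\xi_k(u_0^{-1}u),$$
summed over the block. The three even $3\times3$ permutation matrices partition the nine positions, and so do the three odd ones. An even one and an odd one share exactly one position. So the entries of $A$ correspond to the nine pairs consisting of one block from each half. Each entry has the form $\pm t\pm t'$, with $t$ and $t'$ coming from these two blocks.

Every $t_k$ has the parity of the size of its block. Hence $g(i,j)$ entries of $A$ are odd, which proves (a).

For a block of size four, $t_k$ is the sign sum of the block minus twice a sum of two signs. So $t_k$ is congruent to the sign sum modulo $4$. The same is true for an empty block. In (b), it follows that $g(i,j)$ entries of $A$ are $2$ modulo $4$.

In (c), only the two blocks of size two contribute modulo $4$. Each has sign sum zero, so exactly two of its three values $t_k$ are $\pm2$ and the third is $0$. These two blocks share only one position. So at least two entries of $A$ are $2$ modulo $4$.
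\end{proof}

We can now prove the main inequality. Define the character
\begin{equation}\label{theta}
\begin{split}
\theta={}&23[4,3]+17[1111,3]+34[4,111]+32[4,21]+24[1111,21]\\
&+2[22,111]+5[31,3]+5[211,3]+4[31,111].
\end{split}
\end{equation}

\begin{prop}\label{local}
Every $(7,4)$-code $C\subseteq\Sym(4)\times\Sym(3)$ satisfies
$$X_\theta(C)\ge696\,|C|-4928.$$
\end{prop}

\begin{proof}
The three linear characters in (\ref{theta}) give
$$X_{4,3}=N^2,\qquad X_{1111,3}=(N_0-N_1)^2,\qquad X_{4,111}=(S_0+S_1)^2.$$
The character $\chi_{21}$ is $2$ at the identity, $-1$ on $3$-cycles and $0$ on transpositions, and $\chi_{22}$ is its lift through $\Sym(4)/V$. Therefore
\begin{align*}
X_{4,21}&=\delta(p_0+p_1)+\delta(q_0+q_1),\\
X_{1111,21}&=\delta(p_0-p_1)+\delta(q_0-q_1),\\
X_{22,111}&=\delta(s_0)+\delta(s_1).
\end{align*}
By the parallelogram law, $X_{4,21}+X_{1111,21}=2\sum_h(\delta(p_h)+\delta(q_h))$. Next, $\chi_{31}+\chi_{211}$ is $6$ at the identity, $-2$ on the rest of $V$, and $0$ elsewhere. By (D1), a block of size $r$ contributes $6r-2r(r-1)$ to $X_{31,3}+X_{211,3}$, and so
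$$X_{31,3}+X_{211,3}=2(T_0+T_1).$$
Finally, if $k_v$ is the number of words of colour $v$, then
$$N^2+(S_0+S_1)^2+2X_{4,21}=6\sum_v k_v^2.$$
Together these formulas yield the identity
$$X_\theta(C)-696N+4928=24\sum_v(k_v-2)(k_v-3)+E,$$
where
$$E=2(N-14)^2+30(S_0+S_1)^2+4Y+\eps_0+\eps_1.$$
The sum over $v$ is nonnegative, so it is enough to show $E\ge0$. All bounds on $\eps_h$ below come from Lemma~\ref{halves}. If some $N_h\notin\{6,7,8,9\}$, then $\eps_0+\eps_1\ge36-36=0$. So assume $6\le N_0,N_1\le9$.

\emph{Case 1: $N$ is odd.} Then $S_0+S_1$ is odd. In Lemma~\ref{cross}(a), $i+j$ is odd, so $Y\ge3$. Hence $E\ge2+30+12-8-36=0$.

\emph{Case 2: $N_0$ and $N_1$ are odd.} If all six blocks have odd size, both excesses are nonnegative. Otherwise $Y\ge\min\{g(1,1),g(1,3)\}=4$, and $E\ge16-8-8=0$.

In the remaining cases $N_0,N_1\in\{6,8\}$, and $S_0+S_1$ is even. If it is nonzero, then $E\ge120-72$. So assume $S_1=-S_0$.

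\emph{Case 3: $3\mid S_0$.} If a half has size $8$, then $\eps_0+\eps_1\ge44-20$. Otherwise $N=12$. If both halves are light, Lemma~\ref{cross}(c) gives $E\ge8+32-20-20=0$. If not, then $E\ge8+12-20=0$.

\emph{Case 4: $3\nmid S_0$.} If a half has size $6$, then $\eps_0+\eps_1\ge172-36$. So let $N_0=N_1=8$. By symmetry we may assume $\eps_0<0$. Then $r_0=(4,4,0)$, and half $0$ has $i\in\{1,2\}$ blocks with sign sum $\pm2$. There are three possibilities for half $1$.
\begin{itemize}
\item It has two blocks of odd size. Then $Y\ge g(0,2)=6$, and $E\ge8+24-36+8>0$.
\item It has $r_1=(4,2,2)$. Then $E\ge8-36+28=0$.
\item It has $r_1=(4,4,0)$, with $j\le2$ blocks of sign sum $\pm2$. Reducing $S_1=-S_0$ modulo $4$ shows $j\equiv i\pmod2$. So $(i,j)$ is $(1,1)$, $(2,2)$ or $(2,0)$, and $Y\ge16$ by Lemma~\ref{cross}(b). Hence $E\ge8+64-36-36=0$.\qedhere
\end{itemize}
\end{proof}

\section{Induced characters and the bound for $\Sym(7)$}
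\label{sec7}

It remains to induce $\theta$ to $\Sym(7)$. In each term of (\ref{theta}), one of the two partitions is a single row or column. By Pieri's rule, the induced character is the sum of the $\chi_\lambda$ obtained by adding a horizontal or vertical strip, respectively, to the other partition. The results are in Table~\ref{pieri}. Summing the coefficients for each $\lambda$ gives the column $m_\lambda$ of Table~\ref{seven}.

\begin{table}[ht]
$$\begin{array}{|l|r|l|}
\hline
\text{character} & \text{coefficient} & \text{constituents after induction}\\
\hline
{[4,3]} & 23 & 7,\ 61,\ 52,\ 43\\
{[1111,3]} & 17 & 4111,\ 31111\\
{[4,111]} & 34 & 511,\ 4111\\
{[4,21]} & 32 & 61,\ 52,\ 511,\ 421\\
{[1111,21]} & 24 & 3211,\ 31111,\ 22111,\ 211111\\
{[22,111]} & 2 & 331,\ 3211,\ 22111\\
{[31,3]} & 5 & 61,\ 52,\ 511,\ 43,\ 421,\ 331\\
{[211,3]} & 5 & 511,\ 421,\ 4111,\ 3211\\
{[31,111]} & 4 & 421,\ 4111,\ 3211,\ 31111\\
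\hline
\end{array}$$
\caption{Inducing the terms of $\theta$ to $\Sym(7)$.}
\label{pieri}
\end{table}

\begin{thm}\label{main}
$M(7,4)\le497$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{transfer} with $H=\Sym(4)\times\Sym(3)$, the character (\ref{theta}), and $F$ from Example~\ref{lp7}. Condition (i) is Proposition~\ref{local}. Condition (ii) follows by comparing the last two columns of Table~\ref{seven}. Here $I=35$ and $|H|F_0=264$. So every $(7,4)$-code $\Gamma$ satisfies
$$6y^2-432y+4928\ge0,\qquad y=|\Gamma|/35.$$
At $|\Gamma|=498$ the left side equals $-4936/1225$. There is thus no code with $498$ words, and hence no larger code.
\end{proof}

\section{Bounds for $\Sym(8)$, $\Sym(9)$ and $\Sym(10)$}

For the larger lengths we use only Corollary~\ref{integral}.

\begin{thm}
We have $M(8,4)\le3907$, $M(8,5)\le893$, $M(9,4)\le32127$, $M(9,5)\le6987$ and $M(10,5)\le63504$.
\end{thm}

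\begin{proof}
Make the following choices.
$$\begin{array}{c|l|l|r|r}
(n,d) & H & F & F_0 & \rho\\
\hline
(8,4) & \Alt(4)\times\Sym(2) & c_1+c_2-12 & 16 & 224\\
(8,5) & \Sym(5) & 44c_1^2-792c_1+35c_2+78c_3-420 & 1792 & 90720\\
(9,4) & \Sym(4) & 2c_1+c_2-12 & 24 & 1464/5\\
(9,5) & \Sym(5) & 9c_1^2-68c_1+3c_2+8c_3-36 & 396 & 10080\\
(10,5) & \Sym(5) & 3c_1^2-18c_1+3c_2+2c_3-90 & 180 & 10080
\end{array}$$
For $H=\Sym(k)$, the branching rule shows that $K(\lambda)$ counts the standard tableaux of skew shape $\lambda/(k)$. For $H=\Alt(4)\times\Sym(2)$, Pieri's rule shows that $1_H$ induces to $\chi_6+\chi_{51}+\chi_{42}+\chi_{3111}+\chi_{21111}$ on $\Sym(6)$. Two applications of the branching rule then give $K$.

Tables~\ref{eight}, \ref{nine} and \ref{ten} list $F$ and $K$ for all partitions. In each case $\rho K(\lambda)\le f^\lambda F(\lambda)$ for every $\lambda\ne(n)$. After division by a positive constant, Corollary~\ref{integral} gives the following.
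$$\begin{array}{c|r|r|r}
(n,d) & I & \text{inequality for }y=|\Gamma|/I & \text{fails at }|\Gamma|=\\
\hline
(8,4) & 1680 & 17y^2-184y+336\ge0 & 3908\\
(8,5) & 336 & 19y^2-355y+810\ge0 & 894\\
(9,4) & 15120 & 6y^2-185y+366\ge0 & 32128\\
(9,5) & 3024 & -7y^2-2y+42\ge0 & 6988\\
(10,5) & 30240 & -10y+21\ge0 & 63505
\end{array}$$
As before, excluding one size excludes all larger sizes.
\end{proof}

In the three tables, each row covers both $\lambda$ and $\lambda'$, which have the same degree. Where two numbers are shown, the first is the value at $\lambda$ and the second is the value at $\lambda'$.

\begin{table}[ht]
\small
$$\begin{array}{|l|rrrr|cc|cc|}
\hline
&&&&& \multicolumn{2}{c|}{d=4} & \multicolumn{2}{c|}{d=5}\\
\lambda & f^\lambda & c_1 & c_2 & c_3 & F & K & F & K\\
\hline
8 & 1 & 28 & 140 & 784 & 156,\ 100 & 1,\ 0 & 77952,\ 0 & 1,\ 0\\
71 & 7 & 20 & 92 & 440 & 100,\ 60 & 3,\ 1 & 38880,\ 1920 & 3,\ 0\\
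62 & 20 & 14 & 56 & 224 & 58,\ 30 & 4,\ 2 & 16548,\ 3780 & 3,\ 0\\
611 & 21 & 12 & 60 & 216 & 60,\ 36 & 3,\ 3 & 15360,\ 672 & 3,\ 0\\
53 & 28 & 10 & 32 & 100 & 30,\ 10 & 3,\ 1 & 4980,\ 5220 & 1,\ 0\\
521 & 64 & 7 & 35 & 91 & 30,\ 16 & 4,\ 4 & 4515,\ 1407 & 2,\ 0\\
5111 & 35 & 4 & 44 & 64 & 36,\ 28 & 2,\ 3 & 3648,\ 0 & 1,\ 0\\
44 & 14 & 8 & 20 & 44 & 16,\ 0 & 1,\ 0 & 192,\ 6000 & 0,\ 0\\
431 & 70 & 4 & 20 & 28 & 12,\ 4 & 2,\ 1 & 0,\ 1968 & 0,\ 0\\
422 & 56 & 2 & 20 & 26 & 10,\ 6 & 1,\ 1 & 900,\ 12 & 0,\ 0\\
4211 & 90 & 0 & 28 & 0 & 16,\ 16 & 3,\ 3 & 560,\ 560 & 0,\ 0\\
332 & 42 & 0 & 12 & 0 & 0,\ 0 & 0,\ 0 & 0,\ 0 & 0,\ 0\\
\hline
\end{array}$$
\caption{Data for $\Sym(8)$.}
\label{eight}
\end{table}

\begin{table}[ht]
\small
$$\begin{array}{|l|rrrr|cc|cc|}
\hline
&&&&& \multicolumn{2}{c|}{d=4} & \multicolumn{2}{c|}{d=5}\\
\lambda & f^\lambda & c_1 & c_2 & c_3 & F & K & F & K\\
\hline
9 & 1 & 36 & 204 & 1296 & 264,\ 120 & 1,\ 0 & 20160,\ 4320 & 1,\ 0\\
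81 & 8 & 27 & 141 & 783 & 183,\ 75 & 5,\ 0 & 11376,\ 2520 & 4,\ 0\\
72 & 27 & 20 & 92 & 440 & 120,\ 40 & 10,\ 0 & 6000,\ 1680 & 6,\ 0\\
711 & 28 & 18 & 96 & 432 & 120,\ 48 & 10,\ 0 & 5400,\ 936 & 6,\ 0\\
63 & 48 & 15 & 57 & 225 & 75,\ 15 & 10,\ 0 & 2940,\ 1380 & 4,\ 0\\
621 & 105 & 12 & 60 & 216 & 72,\ 24 & 20,\ 0 & 2352,\ 528 & 8,\ 0\\
6111 & 56 & 9 & 69 & 189 & 75,\ 39 & 10,\ 1 & 1800,\ 0 & 4,\ 0\\
54 & 42 & 12 & 36 & 108 & 48,\ 0 & 5,\ 0 & 1416,\ 1320 & 1,\ 0\\
531 & 162 & 8 & 36 & 92 & 40,\ 8 & 15,\ 0 & 840,\ 456 & 3,\ 0\\
522 & 120 & 6 & 36 & 90 & 36,\ 12 & 10,\ 0 & 708,\ 84 & 2,\ 0\\
5211 & 189 & 4 & 44 & 64 & 40,\ 24 & 15,\ 4 & 480,\ 0 & 3,\ 0\\
51111 & 70 & 0 & 60 & 0 & 48,\ 48 & 5,\ 5 & 144,\ 144 & 1,\ 1\\
441 & 84 & 6 & 24 & 36 & 24,\ 0 & 4,\ 0 & 240,\ 480 & 0,\ 0\\
432 & 168 & 3 & 21 & 27 & 15,\ 3 & 5,\ 0 & 120,\ 96 & 0,\ 0\\
4311 & 216 & 1 & 29 & 1 & 19,\ 15 & 6,\ 5 & 0,\ 120 & 0,\ 0\\
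333 & 42 & 0 & 12 & 0 & 0,\ 0 & 0,\ 0 & 0,\ 0 & 0,\ 0\\
\hline
\end{array}$$
\caption{Data for $\Sym(9)$.}
\label{nine}
\end{table}

\begin{table}[ht]
\small
$$\begin{array}{|l|rrrr|cc|}
\hline
\lambda & f^\lambda & c_1 & c_2 & c_3 & F & K\\
\hline
(10) & 1 & 45 & 285 & 2025 & 10080,\ 3600 & 1,\ 0\\
91 & 9 & 35 & 205 & 1295 & 6160,\ 2240 & 5,\ 0\\
82 & 35 & 27 & 141 & 783 & 3600,\ 1440 & 10,\ 0\\
811 & 36 & 25 & 145 & 775 & 3320,\ 1120 & 10,\ 0\\
73 & 75 & 21 & 93 & 441 & 2016,\ 1008 & 10,\ 0\\
721 & 160 & 18 & 96 & 432 & 1710,\ 630 & 20,\ 0\\
7111 & 84 & 15 & 105 & 405 & 1440,\ 360 & 10,\ 0\\
64 & 90 & 17 & 61 & 233 & 1120,\ 800 & 5,\ 0\\
631 & 315 & 13 & 61 & 217 & 800,\ 400 & 15,\ 0\\
622 & 225 & 11 & 61 & 215 & 688,\ 224 & 10,\ 0\\
6211 & 350 & 9 & 69 & 189 & 576,\ 144 & 15,\ 0\\
61111 & 126 & 5 & 85 & 125 & 400,\ 80 & 5,\ 1\\
55 & 42 & 15 & 45 & 135 & 720,\ 720 & 1,\ 0\\
541 & 288 & 10 & 40 & 100 & 350,\ 310 & 4,\ 0\\
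532 & 450 & 7 & 37 & 91 & 224,\ 112 & 5,\ 0\\
5311 & 567 & 5 & 45 & 65 & 160,\ 80 & 6,\ 0\\
5221 & 525 & 3 & 45 & 63 & 144,\ 0 & 5,\ 0\\
52111 & 448 & 0 & 60 & 0 & 90,\ 90 & 4,\ 4\\
442 & 252 & 5 & 25 & 35 & 40,\ 80 & 0,\ 0\\
4411 & 300 & 3 & 33 & 9 & 0,\ 72 & 0,\ 0\\
433 & 210 & 3 & 21 & 27 & 0,\ 0 & 0,\ 0\\
4321 & 768 & 0 & 30 & 0 & 0,\ 0 & 0,\ 0\\
\hline
\end{array}$$
\caption{Data for $\Sym(10)$ with $d=5$.}
\label{ten}
\end{table}

\section{Concluding remarks}

We now have $349\le M(7,4)\le497$. The coefficients in (\ref{theta}) were chosen to keep the case analysis short, and we do not claim that they are optimal. We have not improved the bound $M(7,5)\le122$ of \cite{MBS}, and we have not considered the other distance sets tabulated in \cite{BD}.

The inequality $ay-b\le I^{-2}\sum_\lambda m_\lambda x_\lambda$ is linear in the inner distribution of a code of given size. It could therefore be added to the SDP of \cite{BD}, which uses information on triples of words that plays no part here. For $n\ge8$ we used only the integrality of coset counts, and it would be natural to look for an analogue of Proposition~\ref{local} for $\Sym(4)\times\Sym(4)$.

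\end{document}
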